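# A Short Convergence Proof for Minisum Location with Closest Euclidean Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Brimberg and Wesolowsky adapted the Weiszfeld procedure to demand regions. Their main theorem says that if the objective is convex and the limit of the iterates lies on no region boundary, then that limit is optimal. We prove it with one quadratic bound and a telescoping sum. For disjoint compact regions we also show that one accumulation point off the boundaries forces the whole sequence to converge. The procedure allows a free choice when it shortens a step that ends on a boundary. The optimality proof needs the fractions retained to have a divergent sum, as they do under the default midpoint rule. An example shows that the theorem is false without this proviso.

## Résumé

Nous donnons une preuve courte du théorème de Brimberg et Wesolowsky : si l'objectif est convexe et si la limite de leur procédure n'appartient à la frontière d'aucune région, cette limite est optimale. Pour des régions compactes disjointes, une valeur d'adhérence hors des frontières suffit. La série des fractions de pas conservées doit diverger, ce que garantit la règle du point milieu. Sans cette condition, le théorème est faux.

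## 1 Introduction

This paper concerns the location model of Brimberg and Wesolowsky (2001), cited below as BW. Customers occupy regions of the plane, and each is served at the point of its region nearest to the facility. The BW procedure freezes these nearest points and takes a step of the method of Weiszfeld (1937). Two safeguards may then shorten the step, one when it leaves a region and one when it ends on a boundary.

Theorem 1 of BW gives convergence to an optimum when the objective is convex and the limit is off the boundaries. The original proof is the only one we know for this procedure. It differentiates the closest point, treating smooth arcs and vertices separately, and identifies the fixed points of the iteration with stationary points. It then rules out a second accumulation point, partly by analogy with Brimberg and Love (1993), and passes to the limit by continuity of the iteration map.

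Our proof differentiates nothing, and it uses neither fixed points nor continuity of the iteration map. Each move is opposite to a subgradient, and the first safeguard never stops a move before it has reached a boundary. Iterates near a non-optimal point off the boundaries must therefore keep advancing in one fixed direction, so they cannot converge there.

The tools are known. The quadratic bound underlies the work of Weiszfeld (1937) and Kuhn (1973). Chi and Lange (2014) use it for distances to convex sets, and analyze convergence for a smoothed objective that needs no safeguards. Divergent sums of step sizes are standard in subgradient methods (Shor (1985); for distances to sets, see Mordukhovich and Nam (2011)). The monotonicity of distances in Section 3 is the usual Fejér argument, as in Burachik et al. (1995) and, for point demands, Beck and Sabach (2015). Our contribution is the treatment of the two safeguards. No result of these papers is assumed below.

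## 2 The Model

Let $A_1,\dots,A_n\subset\Re^2$ be nonempty, compact and pairwise disjoint, with weights $w_i>0$ of total $w$. The regions need not be convex. Write $a_i(x)$ for any point of $A_i$ closest to $x$, and $d_i(x)=\|x-a_i(x)\|$. The function to be minimized is

$$W(x)=\sum_{i=1}^n w_i d_i(x).$$

Let $B$ be the union of the boundaries of the regions, and let $\rho(x)$ be the distance from $x$ to $B$. For $x\notin B$, put $M'=\{i: x\notin A_i\}$. If $M'$ is empty, then $W(x)=0$ and the problem is solved, so we disregard this case. Define

$$F_x(u)=\sum_{i\in M'}w_i\|u-a_i(x)\|,\qquad g(x)=\sum_{i\in M'}w_i\frac{x-a_i(x)}{d_i(x)},\qquad L(x)=\sum_{i\in M'}\frac{w_i}{d_i(x)}.$$

The vectors $(x-a_i(x))/d_i(x)$ have unit length, and $a_i(x)\in B$ for $i\in M'$. Hence

$$\|g(x)\|\le w,\qquad L(x)\le w/\rho(x). \tag{1}$$

The Weiszfeld point, given by formula (8) of BW, is $T(x)=x-g(x)/L(x)$. We restate their procedure with its step numbers and without its stopping test.

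**Algorithm 1**

*Step 1:* Take $x^0\notin B$ and $q=0$.

*Steps 2 and 3:* With $x=x^q$, compute the closest points and put $y=T(x)$.

*Step 4:* This step applies only when $x\in A_r$ and $y\notin A_r$ for some $r$. Let $b\in B$ be the last point of $A_r$ on the segment $[x,y]$, and put $\hat W(u)=F_x(u)+w_r\|u-b\|$. If $\hat W(y)>W(x)$, replace $y$ by a point of $(b,y)$ at which $\hat W<W(x)$.

*Step 5:* Put $x^{q+1}=x+\theta_q(y-x)$. Here $\theta_q=1$ if $y\notin B$. Otherwise $\theta_q\in(0,1)$ is chosen so that $x^{q+1}\notin B$.

*Step 6:* Increase $q$ by one and go back to step 2. □

When $y\in B$, BW propose the midpoint but allow other choices. We require only that

$$\sum_q\theta_q=\infty. \tag{2}$$

This holds for the midpoint rule, and for any rule if $y\notin B$ infinitely often. The example in Section 3 shows that no summable sequence of fractions can be allowed.

**Property 1** *Let $x\notin B$. If $u$ lies in every region containing $x$, then $W(u)\le F_x(u)$. For all $u$,*

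$$F_x(u)\le W(x)+g(x)\cdot(u-x)+\tfrac12L(x)\|u-x\|^2. \tag{3}$$

*If $W$ is convex, then for all $z$,*

$$W(x)-W(z)\le g(x)\cdot(x-z). \tag{4}$$

**Proof:** The first claim holds term by term. For $i\in M'$, write $a=a_i(x)$ and $d=d_i(x)$. Then

$$\|u-a\|\le\frac{d^2+\|u-a\|^2}{2d}=d+\frac{(x-a)\cdot(u-x)}{d}+\frac{\|u-x\|^2}{2d},$$

and the weighted sum of these inequalities is (3).

Since $x$ is interior to any region containing it, the first claim applies to $u=x+\varepsilon(x-z)$ for small $\varepsilon>0$. Convexity and (3) give

$$\varepsilon\,[W(x)-W(z)]\le W(u)-W(x)\le\varepsilon\, g(x)\cdot(x-z)+O(\varepsilon^2).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. □

**Property 2** *Each iteration has the form $x^{q+1}=x^q-t_q\,g(x^q)$ with $t_q\ge\theta_q\,\rho(x^q)/w$.*

**Proof:** After step 4 we have $y=x-s\,g(x)$ with $s>0$. Either $s=1/L(x)$, or $y$ lies beyond a point of $B$, in which case $s\|g(x)\|\ge\rho(x)$. In both cases (1) gives $s\ge\rho(x)/w$. Finally, $t_q=\theta_q s$. □

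## 3 Convergence Properties

If the limit of the iterates is given, Properties 1 and 2 suffice, and the reader may go directly to Theorem 1. The next two properties show that the existence of the limit need not be assumed.

Putting $u=x-s\,g(x)$ with $0\le s\le1/L(x)$ in (3) yields

$$F_x(u)\le W(x)-\tfrac12\|g(x)\|\,\|u-x\|,\qquad u\in[x,T(x)]. \tag{5}$$

Let $y$ be the point held after step 4. Call iteration $q$ an *exit* from $A_r$ if $x^q\in A_r$ and the segment $[x^{q+1},y]$ misses $A_r$. For convex $A_r$, this just means that the iterate leaves $A_r$. Call all other iterations *ordinary*. Write $\Delta_q=W(x^q)-W(x^{q+1})$.

**Property 3** *Let $W$ be convex.*

*(a) An ordinary iteration has $\Delta_q\ge\frac12\|g(x^q)\|\,\|x^{q+1}-x^q\|$.*

*(b) An exit has $\Delta_q\ge0$. If it ends in a region $A_j$, then $\Delta_q\ge w_j\,\rho(x^{q+1})$.*

**Proof:** Write $x=x^q$.

(a) Some $u\in[x^{q+1},y]$ lies in every region containing $x$. By Property 1 and (5), $W(u)\le W(x)-\frac12\|g(x)\|\,\|u-x\|$. By convexity of $W$, the same inequality holds at $x^{q+1}\in[x,u]$.

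(b) Here step 4 applies and $x^{q+1}\in(b,y]$. The convex function $\hat W$ is at most $W(x)$ at $b$, by (5), and at $y$, by step 4. Hence $\hat W(x^{q+1})\le W(x)$. Each term of $\hat W$ is at least the corresponding term of $W$, so $\Delta_q\ge0$. If $x^{q+1}\in A_j$, then $j\ne r$, and the $j$th terms differ by $w_j\|x^{q+1}-a_j(x)\|\ge w_j\,\rho(x^{q+1})$. □

**Property 4** *If $W$ is convex and the iterates have an accumulation point $P\notin B$, then $x^q\to P$.*

**Proof:** By Property 3, $W(x^q)$ is non-increasing with limit $W(P)$. Thus $\sum\Delta_q<\infty$, and the iterates are bounded because the regions are. At an ordinary iteration, (4) and Property 3(a) give $g\cdot(x^q-P)\ge\Delta_q\ge\frac12t_q\|g\|^2$, where $g=g(x^q)$. Therefore

$$\|x^{q+1}-P\|^2=\|x^q-P\|^2-2t_q\,g\cdot(x^q-P)+t_q^2\|g\|^2\le\|x^q-P\|^2. \tag{6}$$

If there are finitely many exits, (6) proves the claim.

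Suppose there are infinitely many. Take a subsequence tending to $P$, and replace each of its indices by the first exit at or after it. By (6), it still tends to $P$. We may assume that all these exits are from the same $A_r$, so $P$ is interior to $A_r$. At each of them, the point $b\in A_r$ of step 4 satisfies $\rho(x^q)\le\|b-x^q\|\le\|g(x^q)\|/L(x^q)$. Property 1 and (5) give

$$W(b)\le W(x^q)-\tfrac12L(x^q)\rho(x^q)^2\ \longrightarrow\ W(P)-\tfrac12L(P)\rho(P)^2.$$

Hence some point $z$ has $W(z)<W(P)$. By (4), $\|g(x^q)\|\,\|x^q-z\|\ge W(P)-W(z)$ for every $q$, so $\|g(x^q)\|$ is bounded away from zero. Property 3(a) now shows that the ordinary moves have finite total length.

An exit ending within $\rho(P)/2$ of $P$ ends in $A_r$, and has $\Delta_q\ge w_r\rho(P)/2$ by Property 3(b). So every sufficiently late exit ends more than $\rho(P)/2$ from $P$, while the ordinary moves after it have total length less than $\rho(P)/4$. Then $P$ is not an accumulation point, a contradiction. □

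We now prove the main result.

**Theorem 1** *Let the sequence $\{x^q\}$ be generated by Algorithm 1, subject to (2). It converges to an optimal solution provided that*

*(i) $W$ is convex, and*

*(ii) $\lim x^q\notin B$ or, more generally, some accumulation point lies outside $B$.*

**Proof:** By hypothesis or by Property 4, $x^q\to P\notin B$. Suppose that $W(z)<W(P)$ for some $z$. By (4) and (1),

$$g(x^q)\cdot(P-z)\ \ge\ W(x^q)-W(z)-w\|x^q-P\|\ \longrightarrow\ W(P)-W(z)>0.$$

Also $\rho(x^q)\to\rho(P)>0$. By Property 2 there is thus a constant $c>0$ such that, for all large $q$,

$$(x^q-x^{q+1})\cdot(P-z)=t_q\,g(x^q)\cdot(P-z)\ \ge\ c\,\theta_q.$$

The left side telescopes to a finite sum, which contradicts (2). □

Property 6 of BW also asserts convergence when $W$ is not convex, or when all accumulation points lie on $B$. Their theorem excludes both cases, and we make no claim about them.

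The following example shows why (2) is needed. Let $\theta_q\in(0,1)$ be any summable sequence. The products $p_q=\prod_{k<q}(1-\theta_k)$ decrease from $p_0=1$ to a limit $p>0$. Choose $0<\varepsilon<p$, and take

$$A_1=[\varepsilon,2]\times[-1,1],\qquad A_2=[-1,0]\times[-1,1],\qquad w_1=1,\quad w_2=2,\qquad x^0=(1,0).$$

If $x^q=(p_q,0)$, then $T(x^q)=(0,0)\in B$. Step 4 accepts this point, since $\hat W(0,0)=\varepsilon<2p_q=W(x^q)$. Step 5 then gives $x^{q+1}=(p_{q+1},0)$. Here $W$ is convex and the limit $(p,0)$ is outside $B$, yet $W(p,0)=2p>\varepsilon=W(0,0)$.

## 4 Area Facility

Now let the facility occupy the set $x+S$, where $S$ is nonempty and compact. As BW observe, its distance to $A_i$ is the distance from $x$ to an enlarged region, namely

$$A_i'=\{a-s:\ a\in A_i,\ s\in S\}.$$

Indeed, $\|(x+s)-a\|=\|x-(a-s)\|$. The enlarged regions may overlap. Let $B'$ be the union of their boundaries.

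Algorithm 2 of BW computes $T(x)$ for the regions $A_i'$. Its step 4 either keeps $T(x)$ or selects a point of $[x,T(x)]$ lying beyond a point of $B'$. Its step 5 is as above, with $B'$ in place of $B$. These facts are enough to recover their second theorem.

**Theorem 2** *Let $S$ and the $A_i$ be convex, and let $\{x^q\}$ be generated by Algorithm 2 of BW, subject to (2). If $x^q\to P\notin B'$, then $P$ is optimal.*

**Proof:** Each $A_i'$ is convex, so $W$ is convex. Neither (1) nor the proofs of Properties 1 and 2 use disjointness, and Property 2 uses only the features of steps 4 and 5 just described. Since the limit is given, the proof of Theorem 1 applies unchanged. □

## 5 Conclusions

For a convex objective, the procedure of Brimberg and Wesolowsky is a subgradient method whose step multiplier is at least $\theta_q\rho(x^q)/w$. Under condition (2), this bound alone makes any limit off the boundaries optimal, for a point facility or an area facility. For disjoint compact regions and a point facility, one accumulation point off the boundaries also guarantees that the limit exists. The proofs need no smoothness of the boundaries and hold in any finite dimension.
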